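# UNIFORM CONSISTENCY OF THE PARTITIONING ESTIMATE FOR ERGODIC PROCESSES: NECESSARY AND SUFFICIENT CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine all sequences of cubic partitions, of mesh $1/K_n\to0$ with $K_n$ an integer, for which the partitioning regression estimate converges uniformly and almost surely over a class of stationary ergodic processes. The errors are martingale differences with a finite moment of order $\gamma>1$. No mixing condition and no bound on their conditional moments is imposed. For $\gamma>2$ the condition, in dimension $d$, is $K_n^d=O(n^{\gamma/(\gamma+2)})$. For $\gamma\le2$ it also involves the number of different partitions used at neighbouring sample sizes. We obtain sharp almost sure rates for the stochastic error and give an application to prediction.

*2020 Mathematics subject classification*: primary 62G08; secondary 60F15, 60G42, 62M10.

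*Keywords and phrases*: ergodic processes, martingale difference, moment conditions, partitioning estimate, prediction, uniform consistency.

## 1. Introduction

Consider a stationary ergodic sequence $Z_i=(X_i,Y_i)$, $i\in\mathbb Z$, with values in $\mathbb R^d\times\mathbb R^p$, and a real Borel function $\rho$. The function to be estimated from $Z_1,\dots,Z_n$ is $\Psi(x)=\mathrm E[\rho(Y_0)\mid X_0=x]$. Let $K_n\to\infty$ be positive integers, and let $\mathscr P_n$ be the partition of $\mathbb R^d$ into the cubes $\prod_{e=1}^d[(j_e-1)/K_n,\,j_e/K_n)$, $j_e\in\mathbb Z$. The partitioning estimate is

$$\Psi_n(x)=\frac{\sum_{i=1}^n\rho(Y_i)I\{X_i\in A\}}{\sum_{i=1}^nI\{X_i\in A\}},\qquad x\in A\in\mathscr P_n,\tag{1.1}$$

with $0/0=0$.

Laïb [10, Theorem 1] proved, for $d=1$, that $\Psi_n\to\Psi$ almost surely and uniformly on a compact set. He assumed that the errors are martingale differences, that $\Psi$ is bounded and Lipschitz, that the conditional densities of the $X_i$ are continuous with uniformly convergent Cesàro means, and that $\mathrm E|\rho(Y_0)|^\gamma<\infty$. His bandwidth condition (A10) can be met only if $\gamma>6$, and it forces $K_n=o(n^{1/3-2/\gamma})$.

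Some assumptions beyond ergodicity are needed for partitioning estimates, as the examples of Györfi, Morvai and Yakowitz [8] show. Yakowitz *et al.* [18] avoid them by using a different, truncated estimate, which requires a known Lipschitz constant. Kernel estimates under ergodic hypotheses are studied by Delecroix and Rosa [5] and by Laïb and Louani [11]. Delattre and Gaïffas [4] give pointwise bounds for conditionally sub-Gaussian martingale errors.

The sharpest uniform results known to us rest on bounded *conditional* moments. For independent data, see Mack and Silverman [13] and Einmahl and Mason [6], and Collomb [3] for necessary conditions. For mixing data, see Hansen [9]. Closest to our setting are Wang and Chan [17] and Chen and Christensen [2], who allow martingale difference errors. The former bound the conditional moment of order $\gamma$. The latter bound the conditional variance and work in probability. The results of [2, 6, 17] give the usual rate of the stochastic error when the number of windows is $O((n/\log n)^{1-2/\gamma})$. They do not cover the class considered in [10], where the conditional variance may be unbounded, as it is for GARCH errors.

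In this paper we find, for every $d\ge1$ and $\gamma>1$, the exact condition on $(K_n)$ for uniform almost sure consistency. No monotonicity or regularity of $(K_n)$ is assumed. Sufficiency is proved for a larger class of processes than that of [10], and necessity for a smaller one. For the usual choices of $K_n$, obtained by rounding a smooth function of $n$, the condition says that $K_n^d$ is at most of the following order.

| Moment | $K_n$ rounded to an integer | $K_n$ rounded to a power of 2 |
|---|---|---|
| $\gamma>2$ | $n^{\gamma/(\gamma+2)}$ | $n^{\gamma/(\gamma+2)}$ |
| $\gamma=2$ | $(n/\log n)^{1/2}$ | $(n/\log\log n)^{1/2}$ |
| $1<\gamma<2$ | $(n/\log n)^{1-1/\gamma}$ | $n^{1-1/\gamma}$ |

For $d=1$ and $\gamma=12$, for instance, the restriction $K_n=o(n^{1/6})$ is replaced by $K_n=O(n^{6/7})$. The difference between the two entries of the last row is caused by dependence. If $d=1$ and $\gamma=3/2$, the choice $K_n=\lfloor n^{1/3}\rfloor$ is consistent for every independent sequence in our class, but not for every ergodic one. Rounding $n^{1/3}$ *up* to a power of 2 restores consistency.

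Section 2 contains the assumptions, and Section 3 the upper and lower bounds. The characterization is Theorem 1 in Section 4. Rates are treated in Section 5 and prediction in Section 6. Two longer proofs are deferred to the appendices.

## 2. Notation, definitions and assumptions

We fix $\gamma>1$. For a compact set $\Delta\subset\mathbb R^d$ we write $\|\phi\|=\sup_{x\in\Delta}|\phi(x)|$. Lebesgue measure is denoted by $\mu$, and a *box* is a product of intervals $[a,b)$. The letters $c,C$ stand for positive nonrandom constants, which may change from line to line. Put

$$\mathscr G_i=\sigma(X_i,Z_{i-1},Z_{i-2},\dots),\qquad \varepsilon_i=\rho(Y_i)-\Psi(X_i),$$

$$N_n(A)=\sum_{i=1}^nI\{X_i\in A\},\qquad S_n(A)=\sum_{i=1}^n\varepsilon_iI\{X_i\in A\}.$$

Our assumptions are the following.

**(H1)** $(Z_i)$ is strictly stationary and ergodic, and $\mathrm E|\rho(Y_0)|^\gamma<\infty$.

**(H2)** $\mathrm E[\rho(Y_i)\mid\mathscr G_i]=\Psi(X_i)$, and $\Psi$ is continuous at every point of $\Delta$.

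**(H3)** There are a bounded open set $U\supset\Delta$, an integer $s\ge1$, a filtration $(\mathscr F_i)$ to which $(X_i)_{i\ge1}$ is adapted, and constants $c_0,C_0>0$ such that, almost surely, for all large $n$ and all boxes $B\subset U$,

$$c_0\mu(B)\le\frac1n\sum_{i=1}^n\mathrm P(X_i\in B\mid\mathscr F_{i-s})\le C_0\mu(B).$$

These follow from (A1)–(A9) of [10]. Indeed, (A7) there is the identity in (H2) with a finite past, and it extends to the infinite past by stationarity and martingale convergence. The marginal density in [10] is continuous and positive on $\Delta$, and it is the uniform limit of the Cesàro means of the conditional densities. This gives (H3) with $s=1$ and $\mathscr F_i=\sigma(Z_1,\dots,Z_i)$.

For an interval $J\subset[0,\infty)$ we shall use the martingale differences

$$\varepsilon_i^J=\varepsilon_iI\{|\varepsilon_i|\in J\}-\mathrm E[\varepsilon_iI\{|\varepsilon_i|\in J\}\mid\mathscr G_i]$$

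and the corresponding sums $S_n^J(A)$. By (H2), these add up to $\varepsilon_i$ and $S_n(A)$ when $J$ runs through a finite partition of $[0,\infty)$. By (H1), $\mathrm E|\varepsilon_0|^\gamma<\infty$.

**DEFINITION 1.** Let $z_n=K_n^d\,n^{1/\gamma-1}$ and $k(n)=\lceil\log_2n\rceil$. For $\gamma\le2$ and $n\ge4$, let $W_n$ be the set of integers $m$ with $z_m\ge z_n/2$ and

$$n/2\le m\le2n\quad\text{if }\gamma<2,\qquad\qquad\sqrt n\le m\le n^2\quad\text{if }\gamma=2.$$

Let $R_n$ be the number of distinct pairs $(k(m),K_m)$ with $m\in W_n$, and let $L_n=\log(1+R_n)$. Set

$$r_n=\begin{cases}z_nL_n^{1-1/\gamma}=K_n^d(L_n/n)^{1-1/\gamma}&\text{if }1<\gamma\le2,\\[2pt] \big(K_n^{d(1+2/\gamma)}/n\big)^{1/2}&\text{if }\gamma>2.\end{cases}\tag{2.1}$$

Since $1\le R_n\le n^2$, we have $\log2\le L_n\le3\log n$. If $(r_n)$ is bounded, then

$$K_n^d=O(n^{1-\kappa})\quad\text{for some }\kappa\in(0,1).\tag{2.2}$$

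Our counterexamples belong to the following class.

**DEFINITION 2.** Fix a continuous, compactly supported density $f$ which equals a constant $f_0\in(0,1)$ on $[-1,2]^d$. Let $\xi_i=(X_i,V_i,e_i)$, $i\in\mathbb Z$, be independent triples with independent components, where $X_i$ has density $f$, $V_i$ is uniform on $(0,1)$, and $\mathrm P(e_i=\pm1)=1/2$. The class $\mathscr M_\gamma$ consists of the processes $(X_i,Y_i)$ with

$$Y_i=\sigma_ie_i,\qquad\sigma_i=\sigma(X_i,V_i,\xi_{i-1},\xi_{i-2},\dots),$$

where $\sigma$ is a real measurable function with $\|\sigma\|_\gamma=(\mathrm E|\sigma_0|^\gamma)^{1/\gamma}<\infty$. For this class we take $\rho(y)=y$ and $\Delta=[0,1]^d$.

Such a process is a stationary function of an independent, identically distributed sequence, and so it is ergodic. Moreover $X_i$ is independent of the past and $\mathrm E[Y_i\mid\mathscr G_i]=0$. Thus (H1)–(H3) hold with $\Psi=0$, and so do (A1)–(A9) of [10].

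## 3. Some preliminary results

We first control the denominator in (1.1).

**LEMMA 1.** *Assume* (H3). *Let $\mathscr B_n$ be a nonrandom family of $O(n^q)$ boxes in $U$, for some $q>0$. Then almost surely, for all large $n$ and all $B\in\mathscr B_n$,*

$$cn\mu(B)-C\log n\le N_n(B)\le C(n\mu(B)+\log n).$$

PROOF. Let $I_i=I\{X_i\in B\}$, $p_i=\mathrm P(X_i\in B\mid\mathscr F_{i-s})$ and $\lambda=\pm1$. Then $\mathrm E[e^{\lambda I_i}\mid\mathscr F_{i-s}]\le\exp((e^\lambda-1)p_i)$. Sum $\lambda I_i-(e^\lambda-1)p_i$ over the $i\le n$ in one residue class modulo $s$. The exponential of this sum has mean at most one, so the sum exceeds $(q+2)\log n$ with probability at most $n^{-q-2}$. By the Borel–Cantelli lemma, eventually

$$\lambda N_n(B)\le(e^\lambda-1)\sum_{i=1}^np_i+s(q+2)\log n$$

for both values of $\lambda$ and all $B\in\mathscr B_n$. Now apply (H3). □

Let $\mathscr P_n(\Delta)$ be the family of cells that meet $\Delta$. For large $n$ they lie in $U$. Under (2.2) there are $O(n)$ of them, and Lemma 1 gives, almost surely for large $n$,

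$$\min_{A\in\mathscr P_n(\Delta)}N_n(A)\ge cnK_n^{-d}.\tag{3.1}$$

In particular these cells are not empty, and therefore

$$\|\Psi_n-\Psi\|\le\omega_n+T_n,\qquad T_n=\max_{A\in\mathscr P_n(\Delta)}\frac{|S_n(A)|}{N_n(A)},\tag{3.2}$$

where $\omega_n=\sup\{|\Psi(y)-\Psi(x)|:x\in\Delta,\ |y-x|_\infty\le1/K_n\}$. By (H2) and compactness, $\omega_n\to0$. The next two propositions bound $T_n$.

**PROPOSITION 1.** *Let $1<\gamma\le2$, and assume* (H1)–(H3) *and* (2.2). *For every $\tau\in(0,1/2)$,*

$$T_n=o(r_n)+O\big(n^\tau(K_n^d/n)^{1/2}\big)\quad\text{almost surely}.$$

This is proved in Appendix I.

**PROPOSITION 2.** *Let $\gamma>2$ and assume* (H1)–(H3). *If $K_n=O(n^\theta)$ with $0<\theta<1/d$, then*

$$T_n=o\big(n^{(\theta d(1+2/\gamma)-1)/2}\big)\quad\text{almost surely}.$$

PROOF. We use the classical decomposition of a box into dyadic boxes (compare Bickel and Wichura [1]), with a truncation level that depends on the volume of the box. Let $\alpha=1/2-1/\gamma>0$ and fix $\eta\in(0,1)$. Constants depend on $\eta$ only where this is indicated.

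For $k\ge1$ put $M=2^k$ and $h=\lfloor\theta k\rfloor$. For $l\in\{0,\dots,k\}^d$, let $\mathscr D_l$ be the family of dyadic boxes in $U$ with sides $2^{-l_1},\dots,2^{-l_d}$. These boxes are disjoint. Set

$$u=2^{-(l_1+\dots+l_d)},\qquad b=u^{-1/\gamma},\qquad y=\prod_{e=1}^d(1+|l_e-h|).$$

By Lemma 1 there is a constant $C_1$ such that, almost surely for large $k$,

$$N_M(D)\le C_1\max(Mu,k)\quad\text{for all }l\text{ and all }D\in\mathscr D_l.\tag{3.3}$$

*Step 1.* We claim that, almost surely for large $k$,

$$\max_{m\le M}|S_m(D)|\le2\eta yM^{1/2}u^\alpha\quad\text{whenever }Mu\ge k\text{ and }D\in\mathscr D_l.\tag{3.4}$$

The indicators $\chi_i(D)=I\{X_i\in D,\ N_i(D)\le C_1Mu\}$ are $\mathscr G_i$-measurable, and at most $C_1Mu$ of them are nonzero. Consider the martingales

$$S_m'(D)=\sum_{i=1}^m\varepsilon_i^{[0,b]}\chi_i(D),\qquad S_m''(D)=\sum_{i=1}^m\varepsilon_i^{(b,\infty)}\chi_i(D).$$

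If (3.3) holds and $Mu\ge k$, their sum is $S_m(D)$ for all $m\le M$. The Burkholder–Davis–Gundy and Hölder inequalities give

$$\mathrm E\max_{m\le M}|S_m'(D)|^{2\gamma}\le C\,\mathrm E\Big(\sum_{i=1}^M|\varepsilon_i^{[0,b]}|^2\chi_i(D)\Big)^\gamma\le C(Mu)^{\gamma-1}\sum_{i=1}^M\mathrm E\big[|\varepsilon_i^{[0,b]}|^{2\gamma}\chi_i(D)\big].$$

We sum over $D\in\mathscr D_l$, and treat $S''$ by Doob's inequality:

$$\sum_D\mathrm E\max_{m\le M}|S_m'(D)|^{2\gamma}\le C(Mu)^{\gamma-1}M\,\mathrm E[|\varepsilon_0|^{2\gamma};|\varepsilon_0|\le b],$$

$$\sum_D\mathrm E\max_{m\le M}|S_m''(D)|^2\le4M\,\mathrm E[\varepsilon_0^2;|\varepsilon_0|>b].$$

Note that $M^{1/2}u^\alpha=(Mu)^{1/2}b$, $u^{-1}=b^\gamma$ and $y\ge1$. By Markov's inequality, the probability that one of these maxima exceeds $\eta yM^{1/2}u^\alpha$ is at most

$$C_\eta\,y^{-2}\,\mathrm E\big[b^{-\gamma}|\varepsilon_0|^{2\gamma}I\{|\varepsilon_0|\le b\}+b^{\gamma-2}\varepsilon_0^2I\{|\varepsilon_0|>b\}\big].\tag{3.5}$$

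Write $l_e=h+j_e$ and fix $j\in\mathbb Z^d$, which fixes $y$. As $k$ varies, $b$ runs through a geometric progression of ratio $2^{d/\gamma}$, each term being taken at most $1+1/\theta$ times. Since $\gamma>2$, the sum over $k$ of the expression in brackets is at most $C|\varepsilon_0|^\gamma$, with $C$ independent of $j$. Also $\sum_jy^{-2}<\infty$. Hence (3.5) is summable over $(k,l)$, and (3.4) follows from the Borel–Cantelli lemma.

*Step 2.* Let $n$ be large, $k=k(n)$ and $A\in\mathscr P_n(\Delta)$. Apart from two end pieces of length at most $1/M$, each side of $A$ is a disjoint union of dyadic intervals, with at most two of each length $2^{-t}$, $\log_2K_n\le t\le k$. So $A$ is the disjoint union of the products of these intervals and a remainder. The remainder is covered by $2d$ boxes in $A$ of volume at most $1/M$.

By Lemma 1 and (3.3), the remainder and the products with $Mu<k$ together contain $O(k^{d+1})$ of the points $X_1,\dots,X_n$. By the Borel–Cantelli lemma, $\max_{i\le M}|\varepsilon_i|=O(M^{1/\gamma})$ almost surely. We apply (3.4) to the other products and obtain, uniformly in $A$,

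$$|S_n(A)|\le C\eta M^{1/2}\Big(\sum_{t\ge\log_2K_n}(1+|t-h|)2^{-\alpha t}\Big)^d+O(k^{d+1}M^{1/\gamma}).$$

Since $K_n2^{-h}$ is bounded, the inner sum is at most

$$CK_n^{-\alpha}\big(1+|\log_2(K_n2^{-h})|\big)\le CK_n^{-1}2^{h(1-\alpha)}.$$

By (3.1), therefore,

$$T_n\le C\eta\,n^{\theta d(1-\alpha)-1/2}+O\big((\log n)^{d+1}n^{\theta d+1/\gamma-1}\big).$$

The first exponent of $n$ is the one in the statement, and it exceeds the second by $\alpha(1-\theta d)>0$. Let $\eta\to0$ along a sequence. □

The matching lower bounds are as follows.

**PROPOSITION 3.** *There is $c>0$ such that, for every sufficiently large $n$, each of the following events has probability at least $c$ for some process in $\mathscr M_\gamma$ with $\|\sigma\|_\gamma\le1$ (the process depends on $n$ and on the event):*

(a) $\|\Psi_n\|\ge c\min(z_n,n^{1/\gamma})$;

(b) $\|\Psi_n\|\ge cr_n$, *provided that $\gamma>2$ and* (2.2) *holds*;

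(c) $\|\Psi_m\|\ge cz_mL_n^{1-1/\gamma}$ *for some $m\in W_n$, provided that $\gamma\le2$ and* (2.2) *holds.*

This is proved in Appendix II.

## 4. Main result and concluding remarks

**THEOREM 1.** *Let $d\ge1$ and $\gamma>1$, let $K_n\to\infty$ be positive integers, and define $r_n$ by* (2.1). *The following statements are equivalent.*

(i) *The sequence $(r_n)$ is bounded.*

(ii) *For every compact $\Delta$ and every process satisfying* (H1)–(H3),

$$\lim_{n\to\infty}\sup_{x\in\Delta}|\Psi_n(x)-\Psi(x)|=0\quad\text{almost surely}.$$

(iii) *For every process in $\mathscr M_\gamma$, $\sup_n\|\Psi_n\|<\infty$ almost surely.*

PROOF. Assume (i). Then (2.2) and (3.2) hold. If $\gamma\le2$, Proposition 1 with $\tau<\kappa/2$ shows that $T_n\to0$. If $\gamma>2$, the same follows from Proposition 2 with $\theta d=\gamma/(\gamma+2)$. This proves (ii). Clearly (ii) implies (iii).

For the last implication we use Banach's principle (Garsia [7, Chapter 1]). Let $(\Lambda_j)$ be a sequence of linear maps from a Banach space to the random variables on a probability space, each continuous in probability. The principle states that if $\sup_j|\Lambda_j\sigma|<\infty$ almost surely for every $\sigma$, then

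$$\sup_{\|\sigma\|\le1}\mathrm P\big(\sup_j|\Lambda_j\sigma|>\lambda\big)\to0\quad\text{as }\lambda\to\infty.$$

The functions $\sigma$ of Definition 2 form an $L^\gamma$ space. The value of $\Psi_m$ on a given cell is linear in $\sigma$ and bounded by $\sum_{i=1}^m|\sigma_i|$, so it is continuous in probability. Hence, for positive numbers $w_m$, if $\sup_m\|\Psi_m\|/w_m<\infty$ almost surely for every process in $\mathscr M_\gamma$, then

$$\lim_{\lambda\to\infty}\ \sup_{\|\sigma\|_\gamma\le1}\mathrm P\Big(\sup_m\|\Psi_m\|/w_m>\lambda\Big)=0.\tag{4.1}$$

Assume (iii), so that (4.1) holds with $w_m=1$. By Proposition 3(a), $\min(z_n,n^{1/\gamma})$ is bounded. Hence $z_n$ is bounded, and (2.2) holds with $\kappa=1/\gamma$. Recall that $z_m\ge z_n/2$ for $m\in W_n$. Parts (b) and (c) now provide, for each large $n$, a function $\sigma$ with $\|\sigma\|_\gamma\le1$ and $\mathrm P(\sup_m\|\Psi_m\|\ge cr_n/2)\ge c$. By (4.1), $(r_n)$ is bounded. □

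REMARKS. 1. The condition is necessary for consistency over the whole class; a particular process may tolerate finer partitions. When it fails, the estimate is unbounded with positive probability for some process with independent regressors and $\Psi=0$.

2. The table in Section 1 is obtained as follows. Let $g(n)=n^\theta(\log n)^a(\log\log n)^{a'}$ with $0<\theta<1/d$, and let $\gamma\le2$.

If $K_n=\lfloor g(n)\rfloor$, then for large $n$ the set $W_n$ contains all integers in $[n,2n]$, and $K_m$ takes at least $cg(n)$ values there. So $L_n\asymp\log n$.

If $K_n=2^{\lceil\log_2g(n)\rceil}$, then $R_n=O(1)$ for $\gamma<2$ and $R_n=O(\log n)$ for $\gamma=2$. In the latter case put $G(m)=(2g(m))^dm^{-1/2}$. Then $z_m\le G(m)$, and $z_m\sim G(m)$ along the jump times of $K_m$. Since $G$ is eventually monotone, $W_n$ contains all jump times in $[\sqrt n,n]$ or all those in $[n,n^2]$. So $R_n\asymp\log n$ and $L_n\asymp\log\log n$.

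3. For independent $Z_i$ and $\gamma<2$, boundedness of $z_n$ suffices. Indeed, boxes form a Vapnik–Chervonenkis class. For $M=2^k$ and $b=M^{1/\gamma}$, the maximal inequality [16, Theorem 2.14.1] and Doob's inequality give

$$\mathrm E\max_{m\le M}\sup_A|S_m^{[0,b]}(A)|^2\le CM\,\mathrm E[\varepsilon_0^2;|\varepsilon_0|\le b],$$

the supremum being over all cells of all the partitions. Also

$$\mathrm E\max_{m\le M}\sup_A|S_m^{(b,\infty)}(A)|\le2M\,\mathrm E[|\varepsilon_0|;|\varepsilon_0|>b].$$

After division by $b^2$ and $b$ respectively, both bounds are summable in $k$. Thus $\sup_A|S_n(A)|=o(n^{1/\gamma})$, and $T_n=o(z_n)$ almost surely by (3.1). For $\gamma<2$, the factor $L_n$ is therefore due to dependence alone.

4. The upper bound in (H3) is not used when $\gamma\le2$. The proof that (i) implies (ii) does not use the fact that $K_n$ is an integer.

## 5. Rates of convergence

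It is noted in [10, Remark 8] that the results there carry no rate, since ergodic averages may converge arbitrarily slowly. The bound (3.2) needs only the order of magnitude of the denominator, so this obstacle does not arise.

**THEOREM 2.** *Let $\gamma>1$ and $K_n\asymp n^\theta$ with $0<\theta<1/d$. Under* (H1)–(H3),

$$\|\Psi_n-\Psi\|\le\omega_n+o(r_n)\quad\text{almost surely}.\tag{5.1}$$

*Conversely, for every positive sequence $\delta_n\to0$ there is a process in $\mathscr M_\gamma$ (for which $\omega_n=0$) such that $\limsup_n\|\Psi_n-\Psi\|/(\delta_nr_n)=\infty$ with positive probability.*

PROOF. For $\gamma>2$, (5.1) follows from (3.2) and Proposition 2. For $\gamma\le2$ we have $r_n\ge cK_n^dn^{-1/2}$, and we apply Proposition 1 with $\tau<\theta d/2$.

If the converse were false, (4.1) would hold with $w_m=\delta_mr_m$, $m\ge4$. For $\gamma>2$ this contradicts Proposition 3(b). For $\gamma\le2$ it contradicts Proposition 3(c), provided that there are arbitrarily large $n$ with $L_m\le4L_n$ for all $m\in W_n$.

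To find such $n$, take an integer $q\ge4$ and put $\psi_q(n)=\max(\log n/\log q,\ \log q/\log n)^2$. Since $L_n\le3\log n$, the ratio $L_n/\psi_q(n)$ attains its maximum over $n\ge4$ at some $n=n(q)$. This maximum is at least $L_q\ge\log2$, which forces $n(q)\to\infty$ as $q\to\infty$. For $\sqrt n\le m\le n^2$ we have $\psi_q(m)\le4\psi_q(n)$, and hence $L_m\le4L_n$. □

For example, let $\Psi$ be Hölder continuous of order $\beta\le1$ near $\Delta$, and let $K_n\asymp n^\theta$ be a power of 2. Then $\|\Psi_n-\Psi\|=O(n^{-\beta\theta})$ almost surely, with

$$\theta=\frac1{2\beta+d+2d/\gamma}\quad\text{if }\gamma>2,\qquad\qquad\theta=\frac{1-1/\gamma}{\beta+d}\quad\text{if }\gamma<2.$$

## 6. Application to prediction

Let $(\zeta_i)$ be a real stationary ergodic process with $\mathrm E|\zeta_0|^\gamma<\infty$. Put $X_i=(\zeta_{i-d},\dots,\zeta_{i-1})$, $Y_i=\zeta_i$ and $\rho(y)=y$, so that $\mathscr G_i=\sigma(\zeta_j,\ j<i)$. We predict $\zeta_{n+1}$ by $\Psi_n(X_{n+1})$.

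**COROLLARY 1.** *Suppose that $\mathrm E[\zeta_0\mid\mathscr G_0]=\Psi(X_0)$ with $\Psi$ continuous. Suppose also that, on a bounded open set $U\supset\Delta$, the conditional law of $X_0$ given $\mathscr G_{-d}$ has a density lying between nonnegative $\mathscr G_{-d}$-measurable variables $\varphi_-$ and $\varphi_+$, with $\mathrm P(\varphi_->0)>0$ and $\mathrm E\varphi_+<\infty$. If $(r_n)$ is bounded, then*

$$\big|\Psi_n(X_{n+1})-\mathrm E[\zeta_{n+1}\mid\zeta_n,\zeta_{n-1},\dots]\big|\,I\{X_{n+1}\in\Delta\}\to0\quad\text{almost surely}.$$

PROOF. The ergodic theorem, applied to $\varphi_-$ and $\varphi_+$, gives (H3) with $\mathscr F_i=\mathscr G_i$ and $s=d$. Now use Theorem 1. □

The density condition holds for a Markov process of order $d$ with a bounded, continuous and positive transition density. The lag $s$ is needed here when $d\ge2$, since $X_i$ then has no density given $Z_{i-1}$. For $d=1$ the condition also holds when $\zeta_i=\Psi(\zeta_{i-1})+\sigma_i\epsilon_i$, where $\sigma_i\ge c$ is a possibly unbounded function of the past, and $\epsilon_i$ is centred and independent of the past, with a bounded, continuous and positive density.

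## Appendix I

The proof of Proposition 1 requires an exponential inequality in which the expected total variance, and not the number of cells, appears as a factor. The use of the hyperbolic cosine follows Pinelis [14].

**LEMMA 2.** *Let $\phi_i$ be $\mathscr G_{i+1}$-measurable, with $|\phi_i|\le1$ and $\mathrm E[\phi_i\mid\mathscr G_i]=0$. Put $v_i=\mathrm E[\phi_i^2\mid\mathscr G_i]$, $v=\sum_{i=1}^Mv_i$ and $\Sigma_m(A)=\sum_{i=1}^m\phi_iI\{X_i\in A\}$. For every countable Borel partition $\mathscr P$ of $\mathbb R^d$ and every $t\ge\log2$,*

$$\mathrm P\Big(\max_{m\le M}\max_{A\in\mathscr P}|\Sigma_m(A)|\ge6t,\ v\le t\Big)\le4e^{-5t}\,\mathrm Ev.$$

PROOF. Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $\mathrm E[\cosh(y+\phi_i)\mid\mathscr G_i]\le(1+v_i)\cosh y$. Let $\Phi_m=\sum_A(\cosh\Sigma_m(A)-1)$. At time $i$ only the term of the cell containing $X_i$ changes, and that cell is $\mathscr G_i$-measurable. Hence

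$$\mathrm E[\Phi_i\mid\mathscr G_i]\le\Phi_{i-1}+v_i(1+\Phi_{i-1})\le e^{v_i}\Phi_{i-1}+v_i.$$

It follows that $\Phi_m\exp(-\sum_{i=1}^mv_i)-\sum_{i=1}^mv_i$ is a supermartingale with respect to $(\mathscr G_{m+1})$, starting at zero. Stop it at time $M$, or earlier when some $|\Sigma_m(A)|$ first reaches $6t$. Optional stopping shows that the probability in question, multiplied by $e^{-t}(\cosh6t-1)$, is at most $\mathrm Ev$. Finally, $\cosh6t-1\ge e^{6t}/4$. □

PROOF OF PROPOSITION 1. Fix $\eta\in(0,1)$, let $b_k=2^{\tau k/2}$, and define

$$\Theta_k=2^{-k}\sum_{i=1}^{2^k}\Big(|\varepsilon_i|^\gamma I\{|\varepsilon_i|>b_k\}+\mathrm E\big[|\varepsilon_i|^\gamma I\{|\varepsilon_i|>b_k\}\mid\mathscr G_i\big]\Big).$$

For any fixed $b$, the ergodic theorem gives $\limsup_k\Theta_k\le2\mathrm E[|\varepsilon_0|^\gamma;|\varepsilon_0|>b]$. So $\Theta_k\to0$ almost surely.

*Step 1: ranking the partitions.* For $g\ge1$, let $\Gamma_g=\{g\}$ if $\gamma<2$, and $\Gamma_g=\{k:2^{g-1}<k\le2^g\}$ if $\gamma=2$. List the distinct pairs $(k,K)=(k(m),K_m)$ with $k(m)\in\Gamma_g$ in nonincreasing order of $K^d2^{k(1/\gamma-1)}$. This quantity lies between $z_m/2$ and $z_m$. Moreover, if $k(m)$ and $k(n)$ belong to the same $\Gamma_g$, then $m$ lies in the interval of Definition 1. Consequently, if $(k(n),K_n)$ is the $j$th pair of its list, then $j\le R_n$.

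To the $j$th pair $(k,K)$ of the $g$th list we attach

$$M=2^k,\qquad t=\log(1+j),\qquad x=M^{1/\gamma}t^{1-1/\gamma},\qquad B=\eta x/t=\eta(M/t)^{1/\gamma}.$$

If this pair is $(k(n),K_n)$, then $t\le L_n\le3\log M$. Hence $B>b_k$ for all $j$ once $g$ is large, and

$$K_n^d\,x/n\le2r_n.\tag{AI.1}$$

We split $S_n(A)$ according to the intervals $[0,b_k]$, $(b_k,B]$ and $(B,\infty)$.

*Step 2: small values.* By the conditional form of Hoeffding's lemma, for $\lambda>0$,

$$\mathrm E\exp\big(\pm\lambda S_n^{[0,b_k]}(A)-\lambda^2b_k^2N_n(A)/2\big)\le1.$$

There are $O(n)$ cells in $\mathscr P_n(\Delta)$. So, almost surely for large $n$, all of them satisfy

$$|S_n^{[0,b_k]}(A)|\le\lambda b_k^2N_n(A)/2+3\lambda^{-1}\log n,\qquad\text{where }\lambda=b_k^{-1}(K_n^d\log n/n)^{1/2}.$$

By (3.1), this part contributes $O(b_k(K_n^d\log n/n)^{1/2})=O(n^\tau(K_n^d/n)^{1/2})$ to $T_n$.

*Step 3: large values.* For every cell $A$,

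$$|S_n^{(B,\infty)}(A)|\le B^{1-\gamma}M\Theta_k=\eta^{1-\gamma}\Theta_k\,x.$$

By (3.1) and (AI.1), this part contributes $o(r_n)$.

*Step 4: intermediate values.* Apply Lemma 2 to $\phi_i=\varepsilon_i^{(b_k,B]}/(2B)$ and the partition of mesh $1/K$. Here

$$v\le\frac{M\Theta_k}{4B^\gamma}=\frac{t\,\Theta_k}{4\eta^\gamma},\qquad\mathrm Ev\le\frac{t\,B^{\gamma-2}}{4\eta^\gamma}\,\mathrm E[\varepsilon_0^2;\,b_k<|\varepsilon_0|\le B].$$

Since $te^{-5t}\le(1+j)^{-4}$, we obtain

$$\mathrm P\Big(\max_{m\le M}\max_A|S_m^{(b_k,B]}(A)|\ge12\eta x,\ \Theta_k\le\eta^\gamma\Big)\le\frac{B^{\gamma-2}\,\mathrm E[\varepsilon_0^2;\,b_k<|\varepsilon_0|\le B]}{\eta^\gamma(1+j)^4}.\tag{AI.2}$$

Fix $j$ and sum the numerator over those $g$ whose list has a $j$th pair. If $\gamma<2$, then $B=\eta(2^g/t)^{1/\gamma}$ is geometric in $g$, and $\sum_gB^{\gamma-2}I\{B\ge w\}\le Cw^{\gamma-2}$ for $w>0$. If $\gamma=2$, then

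$$(b_k,B]\subset\big(2^{\tau2^{g-2}},\,2^{2^g}\big],$$

and a point belongs to at most $C$ of these intervals. In both cases the sum is at most $C\,\mathrm E|\varepsilon_0|^\gamma$, with $C$ independent of $j$.

Thus (AI.2) is summable over $(g,j)$. Since $\Theta_k\to0$, the Borel–Cantelli lemma shows that, almost surely for large $n$, $|S_n^{(b_k,B]}(A)|\le12\eta x$ for all $A\in\mathscr P_n$. By (3.1) and (AI.1), this part contributes at most $C\eta r_n$, with $C$ independent of $\eta$.

The bound in Step 2 does not depend on $\eta$. Letting $\eta\to0$ along a sequence completes the proof. □

## Appendix II

PROOF OF PROPOSITION 3. (a) Take $\sigma_i=n^{1/\gamma}I\{V_i\le1/n\}$. With probability at least $1/e$, exactly one index $i\in\{1,\dots,n\}$ has $V_i\le1/n$. Given this, $X_i\in[0,1)^d$ with probability $f_0$. By Markov's inequality, its cell then contains at most $2nK_n^{-d}$ other sample points with probability at least $1/2$. When all this occurs,

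$$\|\Psi_n\|\ge\frac{n^{1/\gamma}}{1+2nK_n^{-d}}\ge\frac13\min(z_n,n^{1/\gamma}).$$

From now on assume (2.2). For a cell $A\subset[0,1)^d$ of $\mathscr P_m$, Chernoff's bound gives $\mathrm P(N_m(A)>2mK_m^{-d})\le\exp(-cm^\kappa)$. So there is an event of probability $1-o(1)$ as $n\to\infty$, not depending on $\sigma$, on which

$$\|\Psi_m\|\ge\frac{K_m^d|S_m(A)|}{2m}=\frac{z_m|S_m(A)|}{2m^{1/\gamma}}\quad\text{for all }m\ge\sqrt n\text{ and all such cells }A.\tag{AII.1}$$

(b) Take $A=[0,1/K_n)^d$ and $\sigma_i=K_n^{d/\gamma}I\{X_i\in A\}$. The $Y_i$ are independent and symmetric, with variance $f_0K_n^{2d/\gamma-d}$. Since $nK_n^{-d}\to\infty$, the Berry–Esseen theorem shows that $S_n(A)\ge(nf_0)^{1/2}K_n^{d/\gamma-d/2}$ with probability at least $1/10$ for large $n$. Now use (AII.1).

(c) Let $R_0>3$ be a large constant depending only on $\kappa$. If $R_n<R_0^2$, the assertion follows from (a) with $m=n$, because $z_n\le n^{1/\gamma}$ for large $n$. Otherwise there is an integer $R\ge\sqrt{R_n}\ge R_0$ for which one of the following holds.

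*Case 1.* Among the pairs $(k(m),K_m)$, $m\in W_n$, there are $R$ with the same first coordinate $k$.

*Case 2.* There are $R$ different values of $k(m)$, $m\in W_n$.

In either case $\log(1+R)\ge L_n/2$. Case 2 can occur only for $\gamma=2$.

*Proof in Case 1.* We let the errors perform a bisection search for a cell that contains all the positive errors and none of the negative ones. Bisection is the standard way to show that threshold classes are hard in sequential problems; see Littlestone [12] and Rakhlin, Sridharan and Tewari [15]. Here it has to be carried out by a stationary process, with independent regressors and prescribed cells.

*The cells.* Put $M=2^k$, $Q=\lceil M^{\kappa/2}\rceil$ and $J=\lceil2/\kappa\rceil$. For large $n$, the $R$ values of $K_m$ are less than $M\le Q^J$. Their expansions in base $Q$ are the leaves of a tree of depth $J$, and some vertex of this tree has at least $R^{1/J}$ children. Choose one leaf below every second child of that vertex. This yields a power $D$ of $Q$ and at least $R^{1/J}/2$ values whose mutual distances lie between $D$ and $QD$. Keep $q=2^\ell$ of them, $H_1>\dots>H_q$, where $\ell=\lfloor\log_2(R^{1/J}/2)\rfloor$. If $R_0\ge4^J$, then $\ell\ge1$ and $cL_n\le\ell\le k$.

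Let $j=\lceil H_q/(QD)\rceil$ and $x_b=j/H_b$, so that $x_1<\dots<x_q\le1$. We have $(j-1)(H_1-H_q)\le H_q$ and $H_1\le H_q+QD\le2jQD$. These inequalities give

$$\frac{j-1}{H_q}\le x_1,\qquad x_{a+1}-x_a\ge\frac{jD}{H_1^2}\ge\frac1{2QH_1}.$$

For $1\le b\le q$ and $1\le a<q$, define

$$A_b=\Big[\frac{j-1}{H_b},x_b\Big)\times\Big[0,\frac1{H_b}\Big)^{d-1},\qquad B_a=[x_a,x_{a+1})\times\Big[0,\frac1{H_1}\Big)^{d-1}.$$

Then $A_b\subset[0,1)^d$ is a cell of the partition of mesh $1/H_b$, and

$$B_a\subset A_b\ \text{ if }a<b,\qquad B_a\cap A_b=\emptyset\ \text{ if }a\ge b.\tag{AII.2}$$

By (2.2), $\mu(B_a)\ge1/(2QH_1^d)\ge cM^{\kappa/2-1}$.

*The process.* A search started at time $i_0$ begins with the candidates $\{1,\dots,q\}$ and inspects $X_{i_0},X_{i_0+1},\dots$ in turn. While the candidates are $\{a-w+1,\dots,a+w\}$ with $w\ge1$, it waits for a time $i$ with $X_i\in B_a$ and *marks* that time. It then keeps the upper half of the candidates if $e_i=1$ and the lower half if $e_i=-1$, and continues from time $i+1$. After $\ell$ marks one candidate $b$ remains, and the search ends. By (AII.2), a time $i$ marked by this search has $X_i\in A_b$ if and only if $e_i=1$.

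Start a new search at every time $i$ with $V_i\le1/M$, abandoning any unfinished one, and set

$$\sigma_i=(M/\ell)^{1/\gamma}I\{i\text{ is marked}\}.$$

Whether $i$ is marked is a fixed function of $(X_i,V_i,\xi_{i-1},\xi_{i-2},\dots)$, so the process belongs to $\mathscr M_\gamma$. The number of marks in $[1,T]$ is at most $\ell(1+\nu)$, where $\nu$ is the number of starts in $[1,T]$. Taking expectations, dividing by $T$ and letting $T\to\infty$, we get $\mathrm P(0\text{ is marked})\le\ell/M$. Hence $\|\sigma\|_\gamma\le1$.

*The event.* Let $F$ be the event that there is exactly one start in $(-M/4,M]$ and that it lies in $[1,M/4]$. Then $\mathrm P(F)\to e^{-5/4}/4$. Condition on a sequence $(V_i)$ for which $F$ occurs, and consider the searches from this start and from the preceding one.

If left uninterrupted, a search has mean duration at most $C\ell M^{1-\kappa/2}=o(M)$. Its $\ell$ signs are independent and symmetric, because the decision to mark time $i$ does not involve $e_i$. So, with conditional probability at least $1/2-o(1)$, both searches last at most $M/4$ steps and the later one has at least $\ell/2$ positive signs.

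In that event, the marked times in $[1,M]$ are exactly those of the later search, and none exceeds $M/2$. Let $b$ be its remaining candidate, and choose $m\in W_n$ with $k(m)=k$ and $K_m=H_b$. Since $M/2<m\le M$,

$$S_m(A_b)\ge(M/\ell)^{1/\gamma}\,\ell/2\ge m^{1/\gamma}\ell^{1-1/\gamma}/2.$$

Together with (AII.1) and $\ell\ge cL_n$, this proves (c) in Case 1.

*Proof in Case 2.* Here $\gamma=2$. Choose one $m\in W_n$ for each of the $R$ values of $k(m)$. The interval $[\sqrt n,n^2]$ is covered by a bounded number of intervals $[w,w^{1+\kappa/2}]$. Restricting to one of them, and to one parity of $k(m)$, we find $m_1<\dots<m_q$ in $W_n$ with

$$cR\le q\le C\log n,\qquad m_{j+1}\ge2m_j,\qquad m_q\le m_1^{1+\kappa/2}.$$

If $R_0$ is large enough, then $\log q\ge cL_n$.

Let $H=\max_jK_{m_j}$, $A=[0,1/H)^d$ and $\pi=\mathrm P(X_0\in A)=f_0H^{-d}$. By (2.2), $H^d\le Cm_q^{1-\kappa}\le Cm_1^{1-\kappa/2}$, so $m_1\pi\ge cn^{\kappa/4}$. Take $\sigma_i=\pi^{-1/2}I\{X_i\in A\}$. The $Y_i$ are independent and symmetric, with $\mathrm EY_i^2=1$ and $\mathrm E|Y_i|^3=\pi^{-1/2}$.

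Put $m_0=0$. The events

$$\big\{S_{m_j}(A)-S_{m_{j-1}}(A)\ge((m_j-m_{j-1})\log q)^{1/2}\big\},\qquad1\le j\le q,$$

are independent. A standard normal variable exceeds $(\log q)^{1/2}$ with probability at least $c/q$. Since $m_j-m_{j-1}\ge m_1$, the Berry–Esseen error is $O((m_1\pi)^{-1/2})=O(n^{-\kappa/8})=o(1/q)$. So each of these events has probability at least $c/q$, and with probability at least $c$ one of them occurs.

If the $j$th event occurs, then $m_j-m_{j-1}\ge m_j/2$ implies that $|S_m(A)|\ge(m\log q/8)^{1/2}$ for some nonzero $m\in\{m_{j-1},m_j\}$. The cell $[0,1/K_m)^d$ contains $A$, and the errors vanish when $X_i\notin A$. The sum over this cell is therefore $S_m(A)$, and (AII.1) gives $\|\Psi_m\|\ge cz_mL_n^{1/2}$. □
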